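\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}

\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A conditional lower bound that matches the\\ convergence algorithm for the game $\imark$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Sopena's impartial game $\imark(S,D)$, a move either subtracts an element of $S$ from a heap of size $n$ or divides $n$ exactly by an element of $D$. Nivasch and Rubinstein (2025) showed that if the game has a property called \emph{convergence}, then the Sprague--Grundy value of $n$ can be computed in time $O(\log^{|D|} n)$.

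We show that the exponent $|D|$ cannot be lowered for convergent games in general, unless exhaustive search for circuit satisfiability can be beaten by an exponential factor. For each $k\ge2$ we construct a convergent game with $|D|=k$, and with a large finite set $S$, for which an algorithm of running time $O(\log^{k-\varepsilon}n)$, $0<\varepsilon<1$, would decide the satisfiability of Boolean circuits with $v$ inputs and size $m$ in time $2^{(1-\varepsilon/k)v}m^{O(1)}$. We also prove, with no assumption, that deciding whether a position of this game has value $1$ is $\mathsf P$-complete. For $k=2$ the divisors are $2$ and $83$.
\end{abstract}

\section{Introduction}

Let $S$ and $D$ be finite sets of positive integers with $1\notin D$. Sopena's game $\imark(S,D)$ \cite{Sopena} is played by two players on one heap, whose size $n\in\N=\{0,1,2,\ldots\}$ is the \emph{position}. The player whose turn it is replaces $n$ by $n-s$, where $s\in S$ and $s\le n$, or by $n/d$, where $d\in D$ and $n/d$ is a positive integer. A player who cannot move loses. In $\imark(\{3\},\{2,5\})$, for instance, the moves from $20$ lead to $17$, $10$ and $4$.

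\subsection{Grundy values and convergence}

The positions reachable from $n$ in one move are its \emph{followers}. We call them \emph{subtraction followers} or \emph{division followers} according to the move. The \emph{Grundy value} $\G(n)$ is the least natural number that is not the Grundy value of a follower of $n$; this operation is written $\mex$. The positions of value $0$ are those lost by the player to move, and are called \emph{$P$-positions}. The others are \emph{$N$-positions}. When the game is played on two heaps, with each move made on one of them, the player to move loses exactly when the two heaps have the same value.

Let $s^*=\max S$. Following Nivasch and Rubinstein \cite{NR}, a \emph{guess sequence} starting at $n$ is a sequence $\gamma(n),\gamma(n+1),\ldots$ whose first $s^*$ terms are guessed, each between $0$ and the number of followers of the position, and which continues by the rule
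\begin{equation}\label{eq_guess}
\gamma(m)=\mex\bigl(\{\gamma(m-s):s\in S\}\cup\{\G(m/d):d\in D,\ d\mid m\}\bigr),\qquad m\ge n+s^*.
\end{equation}
The game is \emph{convergent} if there is a constant $c$ such that, for every $n$, all guess sequences starting at $n$ agree from position $n+c$ on. They then agree with $\G$ there, because $\G$ is one of them.

\subsection{Previous work}

Sopena \cite{Sopena} and Friman and Nivasch \cite{FN} found explicit descriptions of $\G$ for several families of games with one divisor. Nivasch and Rubinstein \cite{NR} proved that every game $\imark(\{1\},\{d_1,d_2\})$ is convergent. They also gave an algorithm that works in any convergent game. It computes $\G$ on a short interval ending at each of the numbers $\lfloor n/(d_1^{a_1}\cdots d_k^{a_k})\rfloor$, where $D=\{d_1,\ldots,d_k\}$, and it takes time $O(\log^k n)$. They observed that this method, unlike the earlier ones, reveals no pattern in the Grundy sequence. This leaves open whether convergence always hides a pattern that would give a much faster algorithm. We know of no published lower bound for this problem.

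Hardness results are known for related games. Larsson and W\"astlund \cite{LW} simulated cellular automata by subtraction games on several heaps, and Gurvich and Vyalyi \cite{GV} used this to construct a fixed game of that kind that requires exponential time. Parfenov and Vyalyi \cite{PV} recently proved hardness results for recurrences whose offsets or boundary values are part of the input. Burke, Ferland and Teng \cite{BFT} showed that in Undirected Geography the Grundy values are hard to compute even though the winner is easy to find. These constructions do not apply here. We have one heap, fixed rules and the normal ending condition, and the game must also forget any wrong guess within a bounded number of steps.

\subsection{Our results}

Positions are written in binary, and running times refer to a random access machine with words of length logarithmic in the input length. The size $m$ of a circuit counts its inputs as well as its gates and wires.

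\begin{theorem}\label{thm_main}
For every $k\ge2$ there is a convergent game $\imark(S,D)$ with $|D|=k$ that has the following properties. For $k=2$ we can take $D=\{2,83\}$.
\begin{enumerate}
\item[(a)] Deciding whether $\G(n)=1$ is $\mathsf P$-complete under logarithmic-space reductions.
\item[(b)] Given a Boolean circuit $C$ with $v$ inputs and size $m$, one can compute in time $2^{v/k}m^{O(1)}$ a position $n$ such that $2^{v/k}\le\log_2 n\le 2^{v/k}m^{O(1)}$, and such that $\G(n)=1$ if and only if $C$ is satisfiable.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor_main}
Consider the game of Theorem~\ref{thm_main}.
\begin{enumerate}
\item[(a)] If $\G(n)$ can be computed in time $O(\log^{k-\varepsilon}n)$, where $0<\varepsilon\le k-1$, then circuit satisfiability can be decided in time $2^{(1-\varepsilon/k)v}m^{O(1)}$.
\item[(b)] If $\G(n)$ can be computed in time $(\log n)^k/(\log\log n)^{\omega(1)}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
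\end{enumerate}
\end{corollary}

Thus the exponent in the algorithm of \cite{NR} is optimal for every number of divisors $k\ge2$, under the hypothesis that circuit satisfiability cannot be decided in time $2^{(1-\delta)v}m^{O(1)}$ for any $\delta>0$. This hypothesis follows from the corresponding one for CNF formulas of unbounded clause width, which remains open after the refutations of the Exponential Time Hypothesis announced in 2026; see \cite[Section 1.2]{SH}. Some assumption is needed: we show in Section~\ref{sec_conclusion} that if $\mathsf P=\mathsf{PSPACE}$, then one exponent suffices for all convergent games.

Our sets $S$ are large, so the theorem says nothing about the games with $S=\{1\}$. It also concerns Grundy values rather than the winner on a single heap. In our games $\G(2)=1$, so the lower bound does apply to finding the winner on two heaps, of sizes $n$ and $2$.

The main step is a universality theorem (Theorem~\ref{thm_universal}). It says that any finite-valued recurrence that expresses $q(t)$ through the values $q(\lfloor t/(2d)\rfloor)$, $d\in D$, can be read off the Grundy sequence of a convergent game with our divisor set $D$. The idea is to give the values $0$ and $1$ separate jobs. The $P$-positions form a simple pattern that forces convergence (Section~\ref{sec_games}), and the positions of value $1$ carry out the computation (Sections~\ref{sec_ones} and~\ref{sec_rec}). In Section~\ref{sec_lower} we choose $n$ so that the numbers visited by the algorithm of \cite{NR} contain a $k$-dimensional dynamic programming table.

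We use some ideas from elsewhere. Residue classes serve as gates in \cite{LW}. The packing of several sets of numbers into one, with an intersection to remove unwanted elements, follows Je\.z and Okhotin \cite{JO}. Splitting the variables of a satisfiability problem into groups and listing the assignments of each group is the method of Williams \cite{W05}. Abboud et al.\ \cite{AHVW} extended it from CNF formulas to branching programs, and drew consequences like Corollary~\ref{cor_main}(b).

\section{A family of convergent games}\label{sec_games}

Fix $k\ge2$ and let $g=83$. We write $\ord_g n$ for the exponent of the prime $g$ in $n$. Let $e_2=1$, and let $e_3,\ldots,e_k$ be distinct primes that are larger than $(8g)^k$ and congruent to $1$ modulo $24g^2$. These exist by Dirichlet's theorem. Our divisor set is $D=\{d_1,\ldots,d_k\}$, where
\[
d_1=2,\qquad d_j=ge_j\quad(2\le j\le k).
\]
Put $\mu_i=2d_i$ and $\mu=\max_i\mu_i$. Further, put
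\[
b_1=70,\qquad b_j=910e_j\quad(2\le j\le k),\qquad s_i=g+\mu_ib_i\quad(1\le i\le k).
\]
Thus $s_1=363$, and $s_j=g(1+1820e_j^2)$ for $j\ge2$. Fix a multiple $M_0$ of $96g^2$ that is larger than $10\mu\max_i s_i$, and let $M=M_0\mu_1\cdots\mu_k$.

The subtraction set depends on $k$ arbitrary finite sets $Z_1,\ldots,Z_k$ of positive integers, which will encode the computation. It is
\[
S=\{3,39,63\}\cup\{s_1,\ldots,s_k\}\cup W_1\cup\cdots\cup W_k,\qquad
W_i=\{Mz/\mu_i-g-b_i: z\in Z_i\}.
\]
Define the \emph{center} $\bar s$ of $s\in S$ to be $-g-b_i$ if $s\in W_i$, and $s$ itself otherwise. Then $s\equiv\bar s\pmod{M_0}$ and $|\bar s|\le\max_i s_i$.

\begin{observation}\label{obs_S}
Let $R=\{0,3,13,31,39,63\}$.
\begin{enumerate}
\item[(a)] Every element of $S$ is congruent to $3$ modulo $12$.
\item[(b)] The numbers $s_2,\ldots,s_k$ are congruent modulo $g^3$, and $\ord_g s_j=1$ for each of them. Modulo $g$, the number $s_1$ is $31$, the elements of $W_1$ are $13$, and the elements of $W_2,\ldots,W_k$ are $3$. So all residues of $S$ modulo $g$ lie in $R$.
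\item[(c)] Let $r,r'\in R$, and work modulo $g$. Then $r+r'\equiv0$ only if $r=r'=0$, and $r+r'\equiv-3$ never holds. If $r\ne0$ and $r+4r'\equiv0$, then $r=31$ and $r'=13$.
\item[(d)] The elements of $S\setminus\{3,39,63\}$ are at least $363$, and any two of them differ by more than $500$.
\end{enumerate}
\end{observation}

Parts (a), (b) and (d) follow from the values of the centers. For (c), note that modulo $83$ the sets $-R$, $-3-R$ and $-4R$ are
\[
\{0,80,70,52,44,20\},\qquad\{80,77,67,49,41,17\},\qquad\{0,71,31,42,10,80\}.
\]

\subsection{\boldmath The $P$-positions}

All elements of $S$ are divisible by $3$, and no element of $D$ is. Hence no move leads from a multiple of $3$ to a nonmultiple, or the other way round.

\begin{lemma}\label{lem_outcomes}
The even $P$-positions are $0$, $6$ and $48$. An odd position $n$ with $3\nmid n$ is a $P$-position if and only if $\ord_g n$ is even. There is a constant $n_0>48$ such that the same criterion holds for all odd $n\ge n_0$ with $\ord_g n\le2$.
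\end{lemma}

\begin{proof}
We first show by induction that every even $m$ with $3\nmid m$ is an $N$-position. An odd position below $m$ that is divisible by neither $3$ nor $g$ has only even followers, so it is a $P$-position. Now $m$ has a follower of this kind. It is $1$ if $m=2$, it is $m-39$ if $g\mid m-3$, and it is $m-3$ otherwise.

On the multiples of $3$, the map $3m\mapsto m$ turns our game into $\imark(S',D)$, where $S'=S/3$. The set $S'$ consists of $1,13,21$ and of numbers that are at least $121$ and more than $160$ apart. We show by induction that the set of even $P$-positions of this game is $E=\{0,2,16\}$. Let $m$ be even, and assume the claim below $m$. Then an odd position below $m$ that is not divisible by $g$ is a $P$-position if and only if it is not in $E+S'$. The elements of $E+S'$ below $121$ are
\[
1,\ 3,\ 13,\ 15,\ 17,\ 21,\ 23,\ 29,\ 37.
\]
Position $0$ has no followers, the only follower of $2$ is $1$, and the followers of $16$ are $15$, $3$ and $8$. So the elements of $E$ are $P$-positions. If $m<60$ and $m\notin E$, then $m-1$ is a $P$-position except in the following cases, for which we list another follower that is one.
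\begin{center}
\begin{tabular}{c|ccccccc}
$m$&4&14&18&22&24&30&38\\\hline
follower&2&7&5&9&11&9&25
\end{tabular}
\end{center}
If $m\ge60$, consider the followers $m-1$, $m-13$, $m-21$. They exceed $37$, and their differences are $8$, $12$ and $20$. At most one of them is divisible by $g$. At most one of them is in $E+S'$, since two elements of $E+S'$ above $37$ differ by $2$, $14$, $16$ or more than $20$. So one of the three is a $P$-position. This proves the first statement.

We return to $\imark(S,D)$. If $n$ is odd, and either $3\nmid n$ or $n>s^*+48$, then no subtraction follower of $n$ is a $P$-position. Every division follower of an odd $n$ is odd, and its $\ord_g$ is smaller by exactly one. Such a follower exists if and only if $g\mid n$, because $g\in D$. The other two statements follow by induction on $\ord_g n$, with $n_0=(s^*+49)(\max D)^2$.
\end{proof}

\subsection{Convergence}

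\begin{theorem}\label{thm_conv}
The game $\imark(S,D)$ is convergent for every choice of $Z_1,\ldots,Z_k$.
\end{theorem}

\begin{proof}
Let $n\ge2n_0$, and let $\gamma$ be any sequence that satisfies (\ref{eq_guess}), with no restriction on its first terms. We show that $\gamma(m)=\G(m)$ for all $m\ge n+(2g^2+8)s^*$. This suffices, since a guess sequence that starts below $2n_0$ can be regarded as starting at $2n_0$.

Call $m$ a \emph{zero} if $\gamma(m)=0$. We use two facts.
\begin{enumerate}
\item[(i)] If $m\ge n+s^*$ is a zero and $m\equiv2\pmod4$, then $g\mid m$. Otherwise $m/2$ would be a $P$-position by Lemma~\ref{lem_outcomes}.
\item[(ii)] Let $m\ge n+2s^*$ be an even zero, and let $s\in S$ satisfy $g\nmid m-s$. Then $m-s-s'$ is a zero for some $s'\in S$. Indeed, $m-s$ is not a zero and has no division followers. Note that $m-s-s'\equiv m+2\pmod4$.
\end{enumerate}

Suppose that $m\ge n+5s^*$ is a zero with $m\equiv2\pmod 4$. Then $g\mid m$ by (i), so (ii) gives a zero $m'=m-3-s'$. By Observation~\ref{obs_S}(c) we have $g\nmid m'$, and hence $g\nmid m'-s_2$. Applying (ii) again gives a zero $m''=m'-s_2-s''$ with $m''\equiv2\pmod4$. By (i) we have $g\mid m''$, which means that $s'+s''\equiv-3\pmod g$. This contradicts Observation~\ref{obs_S}(c).

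There is no zero $m\ge n+7s^*$ with $4\mid m$ either, since (ii), with $s=3$ or $s=39$, would give a zero of the kind just excluded. Hence there are no even zeros from $n+7s^*$ on. By Lemma~\ref{lem_outcomes} there are no even $P$-positions there. It follows that an odd $m\ge n+8s^*$ is a zero exactly when none of its division followers is a $P$-position, and that is exactly when $m$ is a $P$-position. So from $n+8s^*$ on, the zeros are the $P$-positions.

Now suppose that $\gamma(m)\ne\G(m)$ for some $m\ge n+(2g^2+8)s^*$. By (\ref{eq_guess}), $\gamma$ and $\G$ also differ at a subtraction follower of $m$. Repeating this, we get a path of $2g^2$ subtraction moves that stays at or above $n+8s^*$ and on which $\gamma$ and $\G$ differ everywhere. All positions on the path are therefore $N$-positions. They alternate in parity, and the odd ones are divisible by $g$, by Lemma~\ref{lem_outcomes}.

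Two successive odd positions on the path differ by a sum $s+s'$ that is divisible by $g$. By Observation~\ref{obs_S}, this forces $s,s'\in\{s_2,\ldots,s_k\}$, and so $s+s'\equiv2s_2\pmod{g^3}$. There are at least $g^2$ odd positions on the path, and $\ord_g(2s_2)=1$. Hence they run through all multiples of $g$ modulo $g^3$, and one of them has $\ord_g=2$. That one is a $P$-position by Lemma~\ref{lem_outcomes}, a contradiction.
\end{proof}

\section{\boldmath The positions of value $1$}\label{sec_ones}

Let $X\subseteq\N$ be the solution of the equation
\begin{equation}\label{eq_X}
X=\{0\}\cup\bigcap_{i=1}^k(\mu_iX+Z_i),
\end{equation}
where $\mu_iX+Z_i=\{\mu_iy+z:y\in X,\ z\in Z_i\}$. The solution exists and is unique: the elements of $Z_i$ are positive, so whether a number belongs to the right-hand side depends only on the smaller elements of $X$.

\begin{theorem}\label{thm_ones}
Let $n$ be odd and not divisible by $3$. Then $\G(n)=1$ if and only if $n\in g+MX$.
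\end{theorem}

Informally, a position $n=g+My$ is an AND gate with inputs $n-s_1,\ldots,n-s_k$. Each input normally has value $1$, which prevents $n$ from having value $1$. The moves in $W_i$ are wires: they allow an earlier odd position of value $1$ to change the value of input $i$.

\begin{proof}
Put $H=g+MX$ and $U=H+S$. The elements of $H$ are divisible by $g$ and congruent to $3$ modulo $4$. So the elements of $U$ are congruent to $2$ modulo $4$, and their residues modulo $g$ lie in $R$. For $w=Mz/\mu_i-g-b_i\in W_i$ we have the identity
\begin{equation}\label{eq_wire}
s_i+\mu_i\bigl((g+My')+w\bigr)=g+M(\mu_iy'+z).
\end{equation}

We use induction on $n$. All positions in this proof are nonmultiples of $3$. An even position $m<n$ is an $N$-position, so it has value $1$ if and only if none of its followers does. By the induction hypothesis, it has a subtraction follower of value $1$ if and only if $m\in U$. We deduce two rules for even positions below $n$.

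\medskip\noindent\emph{Rule A. Let $u\equiv2\pmod4$ and $g\nmid u$. For even $a\ge0$, we have $\G(2^au)=1$ if and only if $u\notin U$. For odd $a$, we have $\G(2^au)=1$ if and only if $u\in U$.}

The only division follower of $u$ is $u/2$, which is odd and not in $H$. This gives the case $a=0$. If $a\ge1$ then $2^au\notin U$, and its only division follower is $2^{a-1}u$. So exactly one of these two positions has value $1$.

\medskip\noindent\emph{Rule B. Let $m\equiv4\pmod8$ and $\ord_g m=1$. Then $\G(m)\ne1$ if and only if $m\in\mu_lU$ for some $l\ge2$.}

We have $m\notin U$. The division followers of $m$ are $m/2$ and the numbers $m/d_l=2u_l$, where $l\ge2$, $d_l\mid m$ and $u_l=m/\mu_l$. Rule A applies to each $u_l$. If some $u_l$ is in $U$, then $\G(2u_l)=1$, and so $\G(m)\ne1$. If none is, then no $2u_l$ has value $1$, and $\G(u_2)=1$. Since $u_2$ is a follower of $m/2$, we get $\G(m/2)\ne1$, and so $\G(m)=1$.

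\medskip
We now turn to $n$. If $\ord_g n$ is even, then $\G(n)=0$ and $n\notin H$, as required. So assume that $\ord_g n$ is odd. Then $n$ is an $N$-position and its division followers have value $0$. Hence $\G(n)=1$ if and only if no subtraction follower has value $1$.

If $n=g$, the subtraction followers are $80=8\cdot10$, $44=2\cdot22$ and $20=2\cdot10$. All elements of $U$ exceed $g$, so by Rule A none of these has value $1$. Thus $\G(g)=1$, and indeed $g\in H$. From now on $n>g$, and therefore $n\ge5g>s_1$.

\medskip\noindent\emph{Step 1: If $\G(n)=1$, then $n=g+My$ for some $y\ge1$.}

If $n\equiv1\pmod4$, then $n-3$ is congruent to $2$ modulo $4$ and to $-3$ modulo $g$. It is not in $U$, so it has value $1$ by Rule A, which is impossible. Hence $n\equiv3\pmod4$. The numbers $3,39,63,s_1$ are congruent to $3,7,15,11$ modulo $16$. So one of them, say $s$, satisfies $n-s=4u$ with $u\equiv2\pmod4$. We have $g\nmid u$ and $\G(4u)\ne1$. By Rule A, $u=h+s'$ for some $h\in H$ and $s'\in S$. Then $s+4s'\equiv0\pmod g$, and Observation~\ref{obs_S} gives $s=s_1$ and $s'\in W_1$. The claim follows from (\ref{eq_wire}).

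\medskip\noindent\emph{Step 2: If $n=g+My$ with $y\ge1$, then $\G(n)=1$ if and only if $y\in\mu_iX+Z_i$ for all $i$.}

Suppose that $n-s=\lambda(h+s')$, where $s,s'\in S$, $h\in H$ and $1\le\lambda\le\mu$. Reducing modulo $M_0$ shows that the two sides of
\begin{equation}\label{eq_centers}
g-\bar s=\lambda(g+\bar s')
\end{equation}
are congruent. By the choice of $M_0$ they differ by less than $M_0$, so (\ref{eq_centers}) holds as an equality. Note that $g+\bar s'=-b_i$ if $s'\in W_i$, and that $g+\bar s'>g$ if $s'$ is in none of the sets $W_i$. We go through the subtraction followers $n-s$.

\begin{itemize}
\item Let $s\in\{3,39,63\}$. Then $n-s$ is congruent to $80$, $44$ or $20$ modulo $32g$. So $n-s=\lambda u$ with $\lambda\in\{2,8\}$, $u\equiv2\pmod4$ and $g\nmid u$. Since $0<g-\bar s<g$, equation (\ref{eq_centers}) cannot hold. Hence $u\notin U$, and $\G(n-s)\ne1$ by Rule A.

\item Let $s\in W_i$, $s<n$. Then $n-s\equiv2g+b_i\pmod{M_0}$, and $2g+b_i\equiv4\pmod8$. So $n-s=2u$ with $u\equiv2\pmod4$ and $g\nmid u$. Equation (\ref{eq_centers}) with $\lambda=2$ reads $b_i=2\bar s'$. This is impossible, because $3$ divides $\bar s'$ but not $b_i$. Again $\G(n-s)\ne1$.

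\item Let $s=s_1$. Then $n-s\equiv-280\pmod{M_0}$, so $n-s=4u$ with $u\equiv2\pmod4$ and $g\nmid u$. By Rule A, $\G(n-s)\ne1$ if and only if $u\in U$. Equation (\ref{eq_centers}) with $\lambda=4$ forces $s'\in W_1$. So by (\ref{eq_wire}), $\G(n-s_1)\ne1$ if and only if $y\in\mu_1X+Z_1$.

\item Let $s=s_j$ with $j\ge2$. Then $n-s\equiv-1820ge_j^2\pmod{M_0}$, so Rule B applies to $n-s$. Equation (\ref{eq_centers}) with $\lambda=\mu_l$, $l\ge2$, forces $s'\in W_i$ for some $i$ with $910e_j^2=e_lb_i$. For $i=1$ this reads $13e_j^2=e_l$, which is impossible. For $i\ge2$ it reads $e_j^2=e_le_i$, which gives $l=i=j$. So by (\ref{eq_wire}), $\G(n-s_j)\ne1$ if and only if $y\in\mu_jX+Z_j$.
\end{itemize}
This proves Step 2. Together with (\ref{eq_X}), the two steps complete the induction.
\end{proof}

\section{Simulating recurrences}\label{sec_rec}

Let $\Lambda$ be the set of all products of one or more factors from $\mu_1,\ldots,\mu_k$, with repetitions allowed. We will often use the identity $\lfloor\lfloor t/\lambda\rfloor/\lambda'\rfloor=\lfloor t/(\lambda\lambda')\rfloor$; see \cite[Lemma 1]{NR}.

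\begin{definition}
A function $q$ from $\N$ to a finite set $Q$ is a \emph{recurrence} if there are a modulus $\kappa$, numbers $\lambda_1,\ldots,\lambda_r\in\Lambda$ and a function $\phi$ such that
\[
q(t)=\phi\bigl(t\bmod\kappa,\ q(\lfloor t/\lambda_1\rfloor),\ldots,q(\lfloor t/\lambda_r\rfloor)\bigr)\qquad\text{for all }t\ge1.
\]
\end{definition}

\begin{theorem}\label{thm_universal}
Let $D$ be the divisor set of Section~\ref{sec_games}, let $q:\N\to Q$ be a recurrence, and let $A\subseteq Q$. There are a finite set $S$ and integers $\alpha,\beta$ such that $\imark(S,D)$ is convergent and, for all $t\ge1$, we have $\alpha t-\beta\ge t$ and
\[
\G(\alpha t-\beta)=1\iff q(t)\in A.
\]
\end{theorem}

\begin{proof}
We first simplify the recurrence. Put
\[
\ell_i(t)=\bigl(t\bmod\mu_i,\ q(\lfloor t/\mu_i\rfloor)\bigr)\in L_i:=\{0,\ldots,\mu_i-1\}\times Q.
\]
We may assume that $q(t)=\phi(\ell_1(t),\ldots,\ell_k(t))$ for $t\ge1$. To see this, let $\Lambda_0$ consist of the products $\mu_1^{a_1}\cdots\mu_k^{a_k}$ with $0\le a_i\le a$, where $a$ is so large that $\Lambda_0$ contains $\lambda_1,\ldots,\lambda_r$. Replace $q(t)$ by the list consisting of $t\bmod\kappa$ and the values $q(\lfloor t/\lambda\rfloor)$, $\lambda\in\Lambda_0$. The residue $t\bmod\kappa$ is determined by $t\bmod\mu_1$ and $\lfloor t/\mu_1\rfloor\bmod\kappa$. Each entry with $\lambda\ne1$ appears in the list of some $\lfloor t/\mu_i\rfloor$. The entry $q(t)$ is determined by the others.

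A \emph{box} is a tuple $\tau=(\tau_1,\ldots,\tau_k)$ of sets $\tau_i\subseteq L_i$. Identify the boxes with the numbers $1,\ldots,J$, and add one more index $0$. A box $\tau$ \emph{fits} $t$ if $t\ge1$ and $\ell_i(t)\in\tau_i$ for all $i$. The index $0$ fits only $t=0$. An index is \emph{simple} if it is $0$ or a box of singletons. Put $\val(0)=q(0)$, and for a box of singletons let $\val$ be the value of $\phi$ on their elements. Each $t$ is fitted by exactly one simple index $\sigma$, and this index satisfies $\val(\sigma)=q(t)$.

Let $\Gamma=4\mu$ and $K=\Gamma^{J+1}$. Let $x_0=0$, and let $x_\tau=\Gamma^J+\Gamma^{\tau-1}$ for each box $\tau$. We take $Z_i$ to be the set of all positive numbers of the form
\[
Kr-x_\tau+\mu_ix_\sigma,\qquad\text{where $\tau$ is a box, $\sigma$ is simple, and $(r,\val(\sigma))\in\tau_i$}.
\]
We claim that the solution of (\ref{eq_X}) is
\[
X^*=\{Kt-x_\rho:\text{the index $\rho$ fits $t$}\}.
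\]
Since $0\in X^*$, we must show that a number $y>0$ is in $X^*$ if and only if it is in every $\mu_iX^*+Z_i$.

Let $y=Kt-x_\tau$, where $t\ge1$ and $\tau$ fits $t$. Given $i$, write $t=\mu_it'+r$ with $0\le r<\mu_i$, and let $\sigma$ be the simple index that fits $t'$. Then $(r,\val(\sigma))\in\tau_i$, and
\[
y=\mu_i(Kt'-x_\sigma)+(Kr-x_\tau+\mu_ix_\sigma).
\]
The second summand is positive: if $t'\ge1$ then $\mu_ix_\sigma>x_\tau$, and if $t'=0$ then $Kr\ge K>x_\tau$. So $y\in\mu_iX^*+Z_i$.

Conversely, suppose that for each $i$ we have
\begin{equation}\label{eq_y}
y=\mu_i(Kt_i-x_{\rho_i})+Kr_i-x_{\tau^{(i)}}+\mu_ix_{\sigma_i},
\end{equation}
where $\rho_i$ fits $t_i$, and $\tau^{(i)},\sigma_i,r_i$ are as in the definition of $Z_i$. Comparing the expressions for $1$ and for some $i\ge2$ gives
\[
(x_{\tau^{(1)}}-x_{\tau^{(i)}})+\mu_1(x_{\rho_1}-x_{\sigma_1})-\mu_i(x_{\rho_i}-x_{\sigma_i})\equiv0\pmod{\Gamma^J}.
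\]
Modulo $\Gamma^J$, the left-hand side is a combination of $1,\Gamma,\ldots,\Gamma^{J-1}$ whose coefficients have absolute value at most $1+\mu_1+\mu_i<\Gamma$. So all the coefficients vanish. If $\rho_i\ne\sigma_i$, then one of them would have absolute value at least $\mu_i-\mu_1-1>0$. Hence $\rho_i=\sigma_i$. In the same way $\rho_1=\sigma_1$, since $\mu_1>1$, and finally $\tau^{(1)}=\tau^{(i)}$.

Thus all the $\tau^{(i)}$ are the same box $\tau$, and (\ref{eq_y}) becomes $y=K(\mu_it_i+r_i)-x_\tau$. So $t=\mu_it_i+r_i$ does not depend on $i$, and $t\ge1$ because $y>0$. The simple index $\sigma_i$ fits $t_i=\lfloor t/\mu_i\rfloor$, so $\ell_i(t)=(r_i,\val(\sigma_i))\in\tau_i$. Hence $\tau$ fits $t$, and $y\in X^*$. This proves the claim.

Now let $\tau$ be the box $(\{0\}\times A,L_2,\ldots,L_k)$. For $t\ge1$, it fits $\mu_1t=4t$ if and only if $q(t)\in A$. The numbers $x_\rho$ are distinct and lie in $[0,K)$, so this is equivalent to $4Kt-x_\tau\in X^*$. By Theorems~\ref{thm_conv} and~\ref{thm_ones}, we can take $\alpha t-\beta=g+M(4Kt-x_\tau)$.
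\end{proof}

\section{The lower bound}\label{sec_lower}

\subsection{From tables to recurrences}

Let $B=8g=\mu_1\mu_2$. The \emph{letters} are the nonzero base-$B$ digits $1,\ldots,B-1$, and we write $\$$ for the letter $1$. A \emph{word} is a string $w=w_0w_1\cdots w_L$ of letters that begins with $\$\$\$$.

A \emph{table rule} consists of a finite set of entries, a special entry $\bot$, and a function $\psi$. It assigns to each word a table $T$, indexed by the vectors $\ba\in\{0,\ldots,L\}^k$. We set $T(\ba)=\bot$ if $w_{a_i}=\$$ for some $i$, and otherwise
\[
T(\ba)=\psi\bigl(w_{a_1},\ldots,w_{a_k};\ (T(\ba-\bb))_{\bb}\bigr),
\]
where $\bb$ ranges over the nonzero vectors in $\{0,1,2,3\}^k$.

\begin{lemma}\label{lem_table}
For every table rule there is a recurrence $q$, with a distinguished component $\Theta$, such that the following holds. From a word $w$ one can compute an integer $t_w$ with $L\le\log_2t_w=O(L)$ and $\Theta(t_w)=T(L,\ldots,L)$. This can be done in time $L\log^{O(1)}L$, and also in logarithmic space.
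\end{lemma}

The index $\ba$ will be stored in the exponents of an integer, and the word in the digits of a cofactor $Y$. To read $w_{a_i}$, the recurrence removes the other exponents, and then drops one digit of $Y$ for each unit of $a_i$. The leading digits tell it when to stop.

\begin{proof}
Define numbers $p_i$, $\nu_i$, $\theta_i$ as follows.
\begin{center}
\begin{tabular}{c|cccc}
&$p_i$&$\nu_i$&$\theta_i$&$\nu_iB$\\\hline
$i=1$&$2$&$4$&$\mu_1$&$\mu_1^2\mu_2$\\
$i=2$&$g$&$g^2$&$\mu_2^2$&$\mu_2^3$\\
$i\ge3$&$e_i$&$e_i$&$\mu_i$&$\mu_1\mu_i$
\end{tabular}
\end{center}
The last column shows that $\nu_iB\in\Lambda$. We write $\theta^\ba=\theta_1^{a_1}\cdots\theta_k^{a_k}$.

Fix $c_0$ with $B^{c_0}\ge\max_i\nu_i$. Given $w$, let
\[
Y=B^\eta+\sum_{a=0}^Lw_aB^a,\qquad t_w=Y\theta^{(L,\ldots,L)},
\]
where $\eta$ is the least integer above $(c_0+1)(L+1)$ for which $Y$ is divisible by none of $e_3,\ldots,e_k$. Since $e_j>B^k$, any $k$ consecutive powers of $B$ are distinct modulo $e_j$. So one of the first $k$ candidates for $\eta$ works. As $Y\equiv1\pmod B$, no $p_i$ divides $Y$. The bounds on $t_w$ are clear. The time bound follows from fast multiplication, with the sum evaluated by divide and conquer. The space bound holds because iterated sums and products of binary integers can be computed in logarithmic space \cite{HAB}.

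Call $t$ \emph{marked} if its base-$B$ expansion consists of the digit $1$, then one or more zeros, then any number of nonzero digits. We claim that for $0\le j,r\le L$,
\begin{equation}\label{eq_marked}
\lfloor Y\nu_i^j/B^r\rfloor\text{ is marked}\iff j=0.
\end{equation}
For $j=0$ the number is marked, by the form of $Y$. In general we have $\nu_i^j(Y-B^\eta)<B^{\eta-1}$ and $r<\eta$, so the expansion of the number begins with the expansion of $\nu_i^j$ followed by a zero. If the number is marked, then $\nu_i^j$ must therefore be a power of $B$. Since $\nu_i$ is a prime power and $B$ is not, this gives $j=0$.

We now list the components of $q$. The first is the state, after reading the base-$B$ expansion of $t$ from the left, of a finite automaton that recognizes the marked numbers. This state is determined by the state for $\lfloor t/B\rfloor$ and by $t\bmod B$. Next, for $1\le i,l\le k$ and $t\ge1$, let
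\begin{align*}
f_{i,0}(t)&=\begin{cases}t\bmod B&\text{if $t$ is marked},\\ f_{i,0}(\lfloor t/(\nu_iB)\rfloor)&\text{otherwise},\end{cases}\\
f_{i,l}(t)&=\begin{cases}f_{i,l}(\lfloor t/\mu_l\rfloor)&\text{if $l\ne i$ and $p_l\mid t$},\\ f_{i,l-1}(t)&\text{otherwise}.\end{cases}
\end{align*}
Finally, let $\Theta(t)=\bot$ if some $f_{i,k}(t)$ is not a letter or is $\$$, and otherwise let
\[
\Theta(t)=\psi\bigl(f_{1,k}(t),\ldots,f_{k,k}(t);\ (\Theta(\lfloor t/\theta^\bb\rfloor))_\bb\bigr).
\]
Set $f_{i,l}(0)=0$ and $\Theta(0)=\bot$. Each component is determined by $t\bmod(Be_3\cdots e_k)$, by earlier components at $t$, and by components at finitely many points $\lfloor t/\lambda\rfloor$, $\lambda\in\Lambda$. So together they form a recurrence.

Let $0\le a\le L$. The evaluation of $f_{i,0}(Y\nu_i^a)$ passes through the numbers $\lfloor Y\nu_i^{a-r}/B^r\rfloor$ for $r=0,1,\ldots$. By (\ref{eq_marked}) it stops at $r=a$, so $f_{i,0}(Y\nu_i^a)=w_a$.

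Next let $\ba\in\{0,\ldots,L\}^k$, and follow the evaluation of $f_{i,k}(Y\theta^\ba)$. For $l=k,k-1,\ldots,1$, skipping $l=i$, it divides by $\mu_l$ for as long as $p_l$ divides the argument. All these divisions are exact. After the stages $l\ge3$ the argument is $Y4^{a_1}(2g)^{2a_2}$ if $i\le2$, and $Y4^{a_1}(2g)^{2a_2+a_i}e_i^{a_i}$ if $i\ge3$. The remaining stages act as follows.
\begin{itemize}
\item If $i=1$, stage $2$ leaves $Y4^{a_1}$.
\item If $i=2$, the argument equals $Y4^{a_1+a_2}g^{2a_2}$, and stage $1$ leaves $Yg^{2a_2}$.
\item If $i\ge3$, stage $2$ leaves $Y4^{a_1}e_i^{a_i}$, and then stage $1$ leaves $Ye_i^{a_i}$.
\end{itemize}
In each case we arrive at $Y\nu_i^{a_i}$, so $f_{i,k}(Y\theta^\ba)=w_{a_i}$. If none of these letters is $\$$, then every $a_i\ge3$, and $\lfloor Y\theta^\ba/\theta^\bb\rfloor=Y\theta^{\ba-\bb}$. By induction, $\Theta(Y\theta^\ba)=T(\ba)$ for all $\ba$.
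\end{proof}

\subsection{From circuits to tables}

\begin{lemma}\label{lem_circuit}
There is a table rule, with a set of accepting entries, such that the following holds. From a circuit $C$ with $v$ inputs and size $m$ one can compute, in time $2^{v/k}m^{O(1)}$, a word with $L\ge2^{v/k}$ such that $T(L,\ldots,L)$ is accepting if and only if $C$ is satisfiable. For $v=0$ the word can be computed in logarithmic space.
\end{lemma}

\begin{proof}
By adding dummy inputs we may assume that $k\mid v$. We use six letters besides $\$$: two bits, and the symbols $\#$, $\triangleright$, $\diamond$ and $\square$ (blank). Let $\langle C\rangle$ be a binary description of $C$.

Fix a deterministic one-tape Turing machine with $k$ tracks that behaves as follows. Track $i$ initially holds $\triangleright\langle C\rangle\diamond u_i$, starting at cell $0$, where $u_i$ is a string of $v/k$ bits. The head starts at cell $0$ and never visits a negative cell. The machine accepts if and only if $C(u_1\cdots u_k)=1$, and it halts within $h$ steps, where $h$ is a fixed polynomial in $|\langle C\rangle|$ that is at least the length of the input. As usual, the \emph{content} of a cell consists of its tape symbol, together with the state if the head is there. The content of cell $x$ at time $t$ is a fixed function $\delta$ of the contents of cells $x-1,x,x+1$ at time $t-1$. Here a halted machine stays unchanged, and $\delta$ maps three blank cells to a blank cell.

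The word consists of $\$\$\$$ followed by one \emph{block}
\[
\#\#\#\triangleright\langle C\rangle\diamond u\,\square\cdots\square
\]
of length $3h+4$ for each string $u$ of $v/k$ bits. We number the letters within a block by \emph{offsets} from $-3$ to $3h$, so that $\triangleright$ has offset $0$.

A table entry is a triple $(\Delta,V,F)$, where $\Delta$ and $F$ are truth values and $V$ is a cell content. We let $\bot=(\text{false},\text{blank},\text{false})$. Write $\one$ for the all-ones vector and $\one_i$ for the $i$th unit vector. When none of the letters $w_{a_1},\ldots,w_{a_k}$ is $\$$, the rule is as follows.
\begin{itemize}
\item $\Delta(\ba)$ is true if all the letters are $\triangleright$, or if none is $\#$ and $\Delta(\ba-\one)$ is true. Otherwise it is false.
\item $V(\ba)$ is blank if some letter is $\#$. If $\Delta(\ba)$ is true, then $V(\ba)$ is the tape symbol $(w_{a_1},\ldots,w_{a_k})$, together with the initial state if these letters are $\triangleright$. In all other cases,
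\[
V(\ba)=\delta\bigl(V(\ba-2\cdot\one-\one_1),\ V(\ba-\one-\one_1),\ V(\ba-\one_1)\bigr).
\]
\item $F(\ba)$ is true if and only if $V(\ba)$ contains the accepting state or some $F(\ba-\one_i)$ is true.
\end{itemize}
An entry is accepting if its $F$ is true.

Suppose that $a_i$ lies in the block of $u_i$, at offset $o_i$, for each $i$. By induction, $\Delta(\ba)$ is true exactly when the $o_i$ are equal and nonnegative. We claim that if
\begin{equation}\label{eq_offsets}
(o_1,o_2,\ldots,o_k)=(x+2t,\ x+t,\ \ldots,\ x+t)\qquad\text{with }t\ge0,
\end{equation}
then $V(\ba)$ is the content of cell $x$ at time $t$ in the run on $u_1,\ldots,u_k$, and that $V(\ba)$ is blank if the offsets are not of this form.

If some offset is negative then $V(\ba)$ is blank, and (\ref{eq_offsets}) can hold only with $x<0$, so the claim is true. If the offsets are equal and nonnegative, then $t=0$ and the claim holds by definition. In the remaining case, the three indices used in the formula for $V(\ba)$ lie in the same blocks as $\ba$. If $\ba$ has the form (\ref{eq_offsets}), then $t\ge1$, and these indices correspond to cells $x-1,x,x+1$ at time $t-1$. If it does not, then either $o_1<o_2$ or $o_2,\ldots,o_k$ are not all equal. The same is then true of the three indices, so their entries $V$ are blank. The claim follows by induction.

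Every pair $(x,t)$ with $0\le x,t\le h$ occurs in (\ref{eq_offsets}), for every choice of $u_1,\ldots,u_k$. So the accepting state appears in the table if and only if $C$ is satisfiable, and this is what $F(L,\ldots,L)$ records. The bounds on time and space are immediate from the form of the word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Apply Lemma~\ref{lem_table} to the table rule of Lemma~\ref{lem_circuit}. Then apply Theorem~\ref{thm_universal} to the resulting recurrence, with $A$ the set of values whose component $\Theta$ is accepting. This gives a convergent game that depends only on $k$.

Given $C$, form the word $w$ and let $n=\alpha t_w-\beta$. Then $\G(n)=1$ if and only if $C$ is satisfiable. We have $L\le\log_2n=O(L)$ and $2^{v/k}\le L\le2^{v/k}m^{O(1)}$. Since $v\le m$, the factors of $\log L$ in the running time are absorbed into $m^{O(1)}$. This proves (b).

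For $v=0$ we obtain a logarithmic-space reduction from the circuit value problem, which is $\mathsf P$-complete \cite{Ladner}. The problem of deciding whether $\G(n)=1$ is in $\mathsf P$ by the algorithm of \cite{NR}. This proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
Part (a) is immediate from Theorem~\ref{thm_main}(b). In part (b), the positions produced by the reduction satisfy $\log_2\log_2n\ge v/k$. So we get an algorithm for circuit satisfiability that runs in time $2^vm^{O(1)}/f(v)$, for some superpolynomial function $f$. Williams \cite{W13} proved that if such an algorithm exists for circuits of size $m=v^a$, for every constant $a$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\end{proof}

\subsection{The matching upper bound}

The algorithm of \cite{NR} handles $O(\log^kn)$ numbers, each of up to $\log_2 n$ bits. Since we claim that the exponent is exactly $k$, we check that arithmetic on these numbers costs no extra factor when $k\ge2$.

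Consider any convergent game with $D=\{d_1,\ldots,d_k\}$. Let $\Pi=d_1\cdots d_k$ and $n_\ba=\lfloor n/(d_1^{a_1}\cdots d_k^{a_k})\rfloor$. To compute $\G$ on the interval ending at $n_\ba$ from the intervals ending at the $n_{\ba+\one_i}$, the algorithm needs only the residue $n_\ba\bmod\Pi$, or the number $n_\ba$ itself when it is below a constant. There are $O(\log^{k-1}n)$ vectors $\ba$ with $\min_ia_i=0$ and $\max_ia_i\le\log_2n$. Write $n_\ba$ in base $\Pi$ for each of them. The first expansion takes time $O(\log^2n)$, and each further one is obtained from an earlier one by a short division, in time $O(\log n)$. The digits of $n_\ba$ are the residues of $n_\ba,n_{\ba+\one},n_{\ba+2\cdot\one},\ldots$ modulo $\Pi$, and its leading digits give those of these numbers that are small. So all the required data can be found in time $O(\log^kn)$.

\section{Concluding remarks}\label{sec_conclusion}

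The lower bound cannot be made unconditional without separating $\mathsf P$ from $\mathsf{PSPACE}$. In a convergent game, run the recursion of \cite{NR} depth-first, without storing the whole table. Its depth is $O(\log n)$, each level holds a constant number of bits, and the current number can be recomputed from $n$ and the list of divisors used so far. Hence $\G$ is computable in linear space. All linear-space problems reduce in linear time to a single problem in $\mathsf{PSPACE}$, namely the padded acceptance problem for space-bounded Turing machines. So if $\mathsf P=\mathsf{PSPACE}$, there is an absolute constant $a$ such that $\G$ can be computed in time $O(\log^an)$ in every convergent game.

Under our hypothesis, an algorithm with a smaller exponent must use something about the game beyond convergence and the number of divisors. The natural case to try is the family $\imark(\{1\},\{d_1,d_2\})$ treated in \cite{NR}. We do not know whether any game in this family is $\mathsf P$-complete, or whether all of them can be solved in time $O(\log^{2-\varepsilon}n)$. We also do not know whether the case $k=2$ of Theorem~\ref{thm_main} holds with $D=\{2,3\}$.

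Finally, all the positions produced by our reduction are $N$-positions, by Lemma~\ref{lem_outcomes}. We leave open whether there is a convergent game in which it is equally hard to find the winner on a single heap.

\begin{thebibliography}{99}

\bibitem{AHVW}
A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams.
Simulating branching programs with edit distance and friends, or: A polylog shaved is a lower bound made.
In \emph{Proc.\ STOC}, 2016. arXiv:1511.06022.

\bibitem{BFT}
K.~W. Burke, M.~T. Ferland, and S.-H. Teng.
Winning the war by (strategically) losing battles: Settling the complexity of Grundy-values in Undirected Geography.
arXiv:2106.02114, 2021.

\bibitem{FN}
O.~Friman and G.~Nivasch.
Some $i$-Mark games.
\emph{Theoretical Computer Science}, 885, 2021. arXiv:2007.00721.

\bibitem{GV}
V.~Gurvich and M.~Vyalyi.
Computational hardness of multidimensional subtraction games.
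arXiv:2001.03962, 2020.

\bibitem{HAB}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington.
Uniform constant-depth threshold circuits for division and iterated multiplication.
\emph{Journal of Computer and System Sciences}, 65(4):695--716, 2002.

\bibitem{JO}
A.~Je\.z and A.~Okhotin.
One-nonterminal conjunctive grammars over a unary alphabet.
In \emph{Proc.\ CSR}, 2009.

\bibitem{Ladner}
R.~E. Ladner.
The circuit value problem is log space complete for P.
\emph{SIGACT News}, 7(1):18--20, 1975.

\bibitem{LW}
U.~Larsson and J.~W\"astlund.
From heaps of matches to the limits of computability.
\emph{Electronic Journal of Combinatorics}, 20(3), 2013. arXiv:1202.0664.

\bibitem{SH}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{NR}
G.~Nivasch and O.~Rubinstein.
A convergence technique for the game $i$-Mark.
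arXiv:2503.23196, 2025.

\bibitem{PV}
A.~Parfenov and M.~Vyalyi.
On the complexity of recurrence evaluation.
arXiv:2606.01175, 2026.

\bibitem{Sopena}
\'E.~Sopena.
$i$-Mark: A new subtraction division game.
\emph{Theoretical Computer Science}, 627:90--101, 2016.

\bibitem{W05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theoretical Computer Science}, 348:357--365, 2005.

\bibitem{W13}
R.~Williams.
Improving exhaustive search implies superpolynomial lower bounds.
\emph{SIAM Journal on Computing}, 42(3):1218--1244, 2013.

\end{thebibliography}

\end{document}
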